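\documentclass[10pt,conference]{IEEEtran}
\usepackage{latexsym,amssymb,amsmath}
\title{Proper codes for error detection from\\ maximal, Suzuki and Ree curves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\def\eop{\hfill $\Box$\bigskip}
\def\Pue{P_{\rm ue}}
\def\re{\mathop{\rm Re}}

\begin{document}
\maketitle

\begin{abstract}
Let $C$ be an $[n,k]$ algebraic geometry code defined on all, or all but one, of the rational points of a maximal, Suzuki or Ree curve of genus $g\ge 1$ over $GF(q)$. It is shown that if $k(n-k)/n\ge cg\ln q$, where $c$ is an absolute constant, then $C$ and $C^\perp$ are proper for error detection, whatever the divisor. Under the same condition, the zeta function of the curve gives the probability of undetected error and every term of the weight distribution, with a relative error that tends to zero as $q$ grows. For each fixed rate in $(0,1)$ and large $q$ of suitable form, this yields specific proper codes of lengths $q^{3/2}$, $q^2$ and $q^3$. In contrast, for fixed $\delta>0$ and large $q$, one-point Hermitian codes with $7\le\min(k,n-k)\le(1-\delta)g$ are not even good.
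\end{abstract}

\section{Introduction}
On the $q$-ary symmetric channel with error probability $p$, where $0\le p\le (q-1)/q$, a symbol of $GF(q)$ arrives unchanged with probability $1-p$ and turns into any given other symbol with probability $p/(q-1)$. When a linear $[n,k,d]$ code $C$ with weight distribution $\{A_w\}$ is used to detect errors, an error escapes detection with probability
\begin{equation}\label{pue}
\Pue(C,p)=\sum_{w=1}^n A_w\Bigl(\frac{p}{q-1}\Bigr)^w(1-p)^{n-w}.
\end{equation}
The code is \emph{proper} if this function increases on the whole interval. It is \emph{good} if the function never exceeds its final value $(q^k-1)/q^n$, and \emph{bad} if it reaches $q^{k-n}$ somewhere. Proper codes are good.

Gancheva and Kl{\o}ve \cite{gk} proved that $C$ and $C^\perp$ are both bad once $n$ reaches a certain value $\mu(d,k)$. The obstruction is of Gilbert--Varshamov type. Indeed, putting $p=d/n$ in (\ref{pue}) shows that a good code with $d/n\le(q-1)/q$ has $k/n\ge 1-H_q(d/n)$, where $H_q$ is the $q$-ary entropy function. The question that remains is which codes on the other side of this bound really are good.

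Several classes of proper codes are known \cite{ddn,kl}, among them the MDS codes \cite{kasami}. To our knowledge, the only published families with rate bounded away from $0$ and $1$ consist of MDS or near-MDS codes, whose length is $O(q)$. The natural longer candidates are algebraic geometry codes, which can exceed the Gilbert--Varshamov bound. However, their weight distributions are in general unknown, even for Hermitian codes.

We decide the question for maximal, Suzuki and Ree curves, when nearly all rational points are used and the rate is not within $O(\ln q/\sqrt q)$ of $0$ or $1$. All such codes are proper (Theorem \ref{t1}), and their complete weight distributions are determined asymptotically (Theorem \ref{t2}). The proof rests on an improvement of Weil's bound for characters of the class group of these curves. The last section gives an explicit constant for Hermitian codes, and shows that for them the restriction on the dimension is best possible up to a factor $O(\ln q)$. In all our families $q$ grows with $n$. We prove nothing about arbitrarily long codes over a fixed alphabet.

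\section{Expressions in terms of characters}
Standard facts on curves and their codes are taken from \cite{st}. Let $X$ be a curve of genus $g\ge1$ over $GF(q)$. It has $N_m$ points over $GF(q^m)$, and $N=N_1$. Its zeta function is
\[Z(T)=\frac{L(T)}{(1-T)(1-qT)},\qquad L(T)=\sum_{i=0}^{2g}L_iT^i,\]
and its class number is $h=L(1)=q^gL(1/q)\le(1+\sqrt q)^{2g}$. The curve is \emph{maximal} if $N=q+1+2g\sqrt q$, or equivalently $L(T)=(1+\sqrt q\,T)^{2g}$. We write $[T^m]F$ for the coefficient of $T^m$ in a series $F$, and $Q=q/(q-1)$.

Let $D=\{P_1,\ldots,P_n\}$ be a set of rational points and $G$ a divisor of degree $a$ with support outside $D$. The code $C=C(D,G)$ consists of the words $(f(P_1),\ldots,f(P_n))$ with $f\in\mathcal L(G)$. Its dual is $C(D,G')$ for some $G'$ of degree $n+2g-2-a$. In Sections II--IV we assume that
\[\kappa=k(n-k)/n>g.\]
Then $g<k<n-g$. This forces $2g-2<a<n$, so the evaluation map is injective and $k=a-g+1$.

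Fix a rational point $P_0$, and let $\chi$ run through the $h$ characters of the divisor class group with $\chi(P_0)=1$. Define $b_m(\chi)$ by
\[\sum_m b_m(\chi)T^m=\sum_{E\ge0}\chi(E)T^{\deg E}.\]
For $\chi=1$ this series is $Z(T)$. For $\chi\ne1$, Weil's theorem \cite[Ch.~9]{ro} says that it is a polynomial
\begin{equation}\label{weil}
\prod_{i=1}^{2g-2}(1-\sqrt q\,\omega_iT),\qquad |\omega_i|=1 .
\end{equation}
Hence, for $\chi\neq1$,
\[|b_m(\chi)|\le\beta_m=[T^m](1+\sqrt q\,T)^{2g-2}.\]

We identify a subset $S$ of $D$ with the sum of its points. Let $M_s(\chi)$ be the average of $\chi(S)$ over the subsets of size $s$, and put
\[\varepsilon=\max_{|s-k|<g}\ \sum_{\chi\ne1}|M_s(\chi)|.\]
Observe that $\beta_{a-s}=0$ unless $|s-k|<g$. Finally, let $B_s$ be the number of pairs consisting of an $s$-subset $S$ of $D$ and a non-zero codeword vanishing on $S$.

\begin{lemma}\label{lB}
For $0\le s\le n$,
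\[B_s=\frac{q-1}{h}\binom ns\sum_\chi\overline{\chi(G)}\,M_s(\chi)\,b_{a-s}(\chi).\]
\end{lemma}
Proof. The codewords vanishing on $S$ correspond to $\mathcal L(G-S)$. The number of non-zero ones is therefore $q-1$ times the number of effective divisors $E$ equivalent to $G-S$. Such an $E$ has degree $a-s$. For any $E$ of this degree, $h^{-1}\sum_\chi\chi(E+S-G)$ is $1$ if $E$ is equivalent to $G-S$, and $0$ otherwise. Now sum over $E$ and $S$.\eop

Remark 1. The description of weight distributions by $L$-series is due to Duursma \cite{du}. The term $\chi=1$ is the average over all divisor classes of degree $a$, and it was used in \cite{abv}. For a single code, the Riemann--Roch theorem determines $B_s$ only for $|s-k|\ge g$, as in \cite{kt}.
\bigskip

Suppose that all $L_i\ge0$. Let $U$, $V$, $W$ be independent random variables, where $U$ is binomial with parameters $n$ and $1-Qp$, and $V$ and $W$ have generating functions
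\[\frac{L(T/q)}{L(1/q)}\quad\mbox{and}\quad\frac{1-1/q}{1-T/q}.\]
For a maximal curve, $V$ is binomial with parameters $2g$ and $1/(\sqrt q+1)$. Define
\begin{equation}\label{pbar}
\overline P(p)=q^{k-n}\Pr(U+V+W\le a).
\end{equation}

\begin{lemma}\label{lP}
Suppose that $q\ge3$ and all $L_i\ge0$. Let $\eta=q\varepsilon$ if $X$ is maximal, and $\eta=q^{2g}\varepsilon$ otherwise. If $\eta<1$, then $C$ is proper, and for all $p$
\[|\Pue(C,p)-\overline P(p)|\le\eta\,\overline P(p).\]
\end{lemma}
Proof. The channel can be simulated by leaving each position alone with probability $1-Qp$, and adding a uniformly random symbol in the other positions. Conditioning on the set of positions left alone gives
\[\Pue(C,p)=q^{k-n}\,{\rm E}\,\Phi_U,\qquad \Phi_s=q^{s-k}B_s\Big/\binom ns .\]
We have $\Phi_s=0$ for $s>a$. Let $s\le a$ and $m=a-s$. By Lemma \ref{lB},
\[\Phi_s-\Phi_{s+1}=\frac{q-1}{h}\,q^{g-1-m}\sum_\chi\overline{\chi(G)}\,t(\chi),\]
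where
\[t(\chi)=M_s(\chi)b_m(\chi)-qM_{s+1}(\chi)b_{m-1}(\chi).\]
For the trivial character,
\[t(1)=[T^m](1-qT)Z(T)=L_0+\cdots+L_m\ge1,\]
and its contribution to $\Phi_s-\Phi_{s+1}$ is exactly $\Pr(V+W=m)$. For the other characters,
\[\sum_{\chi\ne1}|t(\chi)|\le q\varepsilon(\beta_m+\beta_{m-1})\le\eta\,t(1).\]
The last step uses $\beta_i\le L_i$ if $X$ is maximal, and $\sum_i\beta_i\le q^{2g-2}$ otherwise.

Thus $\Phi_s-\Phi_{s+1}$ equals $\Pr(V+W=a-s)$ times a factor in $[1-\eta,1+\eta]$. Summing these differences and averaging over $U$ gives the estimate. Moreover, $\Phi_s$ is non-increasing in $s$. Since $U$ decreases stochastically as $p$ grows, $C$ is proper.\eop

Remark 2. That monotonicity of $\Phi_s$ implies properness is the criterion of Dodunekova and Dodunekov \cite{dd}.
\bigskip

For $n-a\le w\le n$ define
\begin{equation}\label{abar}
\overline A_w=\frac{q-1}{h}\binom nw\,[T^{w-n+a}]\,Z(T)(1-T)^w .
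\end{equation}

\begin{lemma}\label{lA}
If $q\ge18$, $g\le q^3$ and $a\ge8$, then for $n-a\le w\le n$ we have $\overline A_w>0$ and
\[\Bigl|\frac{A_w}{\overline A_w}-1\Bigr|\le\varepsilon\,q^7\exp\Bigl(\frac{n+2g\sqrt q}{q}\Bigr).\]
\end{lemma}
Proof. Let $s=n-w$ and $m=a-s$. Inclusion and exclusion gives $A_w=\sum_i(-1)^i\binom{s+i}{s}B_{s+i}$. By Lemma \ref{lB}, $A_w$ is therefore $\frac{q-1}{h}\binom nw$ times
\[\sum_\chi\overline{\chi(G)}\sum_i(-1)^i\binom wi M_{s+i}(\chi)\,b_{m-i}(\chi).\]
The term $\chi=1$ is $F=[T^m]Z(T)(1-T)^w$. The sum of the other terms has absolute value at most
\[\varepsilon\,[T^m](1+T)^w(1+\sqrt q\,T)^{2g-2}\le\varepsilon q^m e^{(n+2g\sqrt q)/q},\]
as is seen by evaluating the polynomial at $T=1/q$. It remains to show that $F\ge q^{m-7}$.

By the Euler product, $F$ counts the effective divisors of degree $m$ that avoid $w$ given rational points. If $m\le7$, then $w<n$, and a multiple of one of the other points of $D$ shows that $F\ge1$. If $m\ge8$, we count the places of degree $m$. By \cite[Cor.~5.2.10]{st} their number is at least
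\[\frac{q^m-(2+7g)q^{m/2}}{m}\ge\frac{q^m}{2m}.\]
This is at least $q^{m-7}$, because $m<n\le q+1+2g\sqrt q\le3q^4$.\eop

\section{Estimates for the character sums}
We now need $\varepsilon$ to be small. Let
\[\Delta(\chi)=n-|\chi(P_1)+\cdots+\chi(P_n)|.\]

\begin{lemma}\label{lM}
If $|s-k|<g$, then
\[|M_s(\chi)|\le(n+1)\,e^{-(\kappa-g)\Delta(\chi)/n}.\]
\end{lemma}
Proof. Let $\tau=s/n$. The coefficient of $z^s$ in $\prod_i(1-\tau+\tau z\chi(P_i))$ is $\binom ns\tau^s(1-\tau)^{n-s}M_s(\chi)$. The factor in front of $M_s(\chi)$ is the largest term of a binomial distribution, so it is at least $1/(n+1)$. For $|u|=1$,
\[|1-\tau+\tau u|^2=1-2\tau(1-\tau)(1-\re u).\]
Hence the product has absolute value at most $e^{-\tau(1-\tau)\Delta(\chi)}$ on the circle $|z|=1$, and the same bound holds for its coefficients. Finally, $s(n-s)/n\ge\kappa-|s-k|$.\eop

For a character $\psi$ of the class group with values on the unit circle, let
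\[\sigma_m(\psi)=\sum_{\deg P\,\mid\, m}\deg P\cdot\psi(P)^{m/\deg P},\]
where $P$ runs through the places of $X$. Then $|\sigma_m(\psi)|\le N_m$. Every such $\psi$ has the form $\psi(E)=\zeta^{\deg E}\chi(E)$ with $|\zeta|=1$, and passing from $\chi$ to $\psi$ only replaces $T$ by $\zeta T$. If $\chi\ne1$, taking logarithms in (\ref{weil}) therefore gives
\begin{equation}\label{sigma}
\sigma_m(\psi)=-q^{m/2}\sum_{i=1}^{2g-2}\omega_i^m,\qquad|\omega_i|=1,
\end{equation}
with $\omega_i$ depending on $\psi$. We write $\chi^*$ for a character of this form with $\sigma_1(\chi^*)=|\sigma_1(\chi)|$.

Weil's bound $|\sigma_1(\chi)|\le(2g-2)\sqrt q$ is not sufficient for our purpose. For the Hermitian curve it saves only a factor $e^{-O(q)}$ in Lemma \ref{lM}, while there are about $q^{q/2}$ characters. For the Suzuki and Ree curves it is worse than the trivial bound $N$. We call $\chi\ne1$ \emph{exceptional} if
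\[|\sigma_1(\chi)|\ge\tfrac{31}{32}N,\]
and we show that there are few or no such characters.

The three families of \emph{Deligne--Lusztig curves} have the following parameters \cite{ha,hp}.
\begin{itemize}
\item Hermitian: $q=r^2$, $N=r^3+1$, $g=r(r-1)/2$, and $L(T)=(1+rT)^{2g}$.
\item Suzuki: $q=2q_0^2$ with $q_0>1$ a power of $2$, $N=q^2+1$, $g=q_0(q-1)$, and $L(T)=(1+2q_0T+qT^2)^g$.
\item Ree: $q=3q_0^2$ with $q_0>1$ a power of $3$, $N=q^3+1$, $g=g_1+g_2$, and
\[L(T)=(1+3q_0T+qT^2)^{g_1}(1+qT^2)^{g_2},\]
where $g_1=q_0(q^2-1)$ and $g_2=q_0(q-1)(q+3q_0+1)/2$.
\end{itemize}
Let $J=2,3,5$ in the three cases. From these formulas one finds that $N_m=N$ for $1\le m\le J$, and that $g\sqrt q/N$ tends to $\cos(\pi/(J+1))$ as $q\to\infty$.

\begin{lemma}\label{lDL}
For large $q$, a Deligne--Lusztig curve has no exceptional characters. On every Hermitian curve, $|\sigma_1(\chi)|\le N/\sqrt2$ for all $\chi\ne1$.
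\end{lemma}
Proof. Let $\alpha=\pi/(J+2)$ and $u_j=\sin((j+1)\alpha)$. For $|\omega|=1$ write
\[\frac{|\sum_{j=0}^Ju_j\omega^j|^2}{\sum_{j=0}^Ju_j^2}=1+2\sum_{m=1}^J\gamma_m\re\omega^m .\]
Here $0\le\gamma_m\le1$. Also $\gamma_1=\cos\alpha$, since $u_{j-1}+u_{j+1}=2u_j\cos\alpha$ and $u_{-1}=u_{J+1}=0$. Sum this non-negative expression over the $\omega_i$ that belong to $\chi^*$. By (\ref{sigma}),
\[\sum_{m=1}^J\gamma_mq^{-m/2}\re\sigma_m(\chi^*)\le g-1 .\]
As $|\sigma_m(\chi^*)|\le N_m=N$ for $m\le J$, we obtain
\begin{equation}\label{tw}
|\sigma_1(\chi)|\cos\alpha\le(g-1)\sqrt q+N\sum_{m=2}^J\gamma_mq^{(1-m)/2}.
\end{equation}
Thus
\[\frac{|\sigma_1(\chi)|}{N}\le\frac{\cos(\pi/(J+1))}{\cos(\pi/(J+2))}+o(1).\]
The three quotients are below $0.708$, $0.875$ and $0.962$, and hence below $31/32$.

For the Hermitian curve, $\cos\alpha=1/\sqrt2$, $\gamma_2=1/4$ and $(g-1)r=(N-(r+1)^2)/2$. Since $N/(4r)\le(r+1)^2/2$, the right side of (\ref{tw}) is at most $N/2$.\eop

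\begin{lemma}\label{lmax}
A maximal curve has at most $q$ exceptional characters, and each of them satisfies $|\sigma_1(\chi)|\le N-q$.
\end{lemma}
Proof. The second statement follows from Weil's bound. If $g=1$, then $\sigma_1(\chi)=0$ for all $\chi\ne1$, so assume $g\ge2$.

Let $\psi_1,\ldots,\psi_K$ be the trivial character together with the $\chi^*$ for exceptional $\chi$. Regard them as vectors indexed by the rational points. Then
\[\|\psi_j-1\|^2=2N-2\sigma_1(\psi_j)\le N/16 .\]
Let $j\ne l$ and $\psi=\psi_j\overline{\psi_l}$. This character is non-trivial on the classes of degree zero, so (\ref{sigma}) applies to it. The triangle inequality gives $\|\psi_j-\psi_l\|^2\le N/4$, that is,
\[\re\sigma_1(\psi)\ge\tfrac78N\ge\tfrac78(2g-2)\sqrt q .\]
Hence the mean of the numbers $\re\omega_i$ is at most $-7/8$. Since $\re\omega_i^2=2(\re\omega_i)^2-1$, the mean of the $\re\omega_i^2$ is at least $2(7/8)^2-1>1/2$. Therefore
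\[\re\sigma_2(\psi_j\overline{\psi_l})\le-(g-1)q\le-q .\]
For $j=l$ the value is $N_2=q^2+1-2gq\le q^2$.

On the other hand, $\sum_{j,l}\sigma_2(\psi_j\overline{\psi_l})$ equals
\[\sum_{\deg P=1}\Bigl|\sum_j\psi_j(P)^2\Bigr|^2+2\sum_{\deg P=2}\Bigl|\sum_j\psi_j(P)\Bigr|^2,\]
which is non-negative. So $Kq^2-K(K-1)q\ge0$, and $K-1\le q$.\eop

Remark 3. Lemma \ref{lDL} applies the explicit formula method of Ihara \cite{ih} and Serre \cite{se} to the series (\ref{weil}). The gain comes from the fact that this series, unlike $Z(T)$, has no pole. Lemma \ref{lmax} combines Ihara's use of $GF(q^2)$ with the argument behind the Plotkin bound. For elliptic curves, subset sums of points were counted with characters by Li, Wan and Zhang \cite{lwz}.

\section{Properness and weights when $\kappa\gg g\ln q$}
The two theorems of this section hold under the following assumptions, where $c$ is a sufficiently large absolute constant.
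\begin{itemize}
\item[(a)] Either $X$ is a maximal curve of genus $g\ge1$ and $\nu=q$, or $X$ is a Deligne--Lusztig curve and $\nu=N$.
\item[(b)] $D$ omits at most $\nu/128$ of the rational points.
\item[(c)] $\kappa=k(n-k)/n\ge cg\ln q$.
\end{itemize}
There is no other condition on $G$. We put $\lambda=\kappa\nu/N$, so $\lambda\le\kappa$.

Since $\kappa\le N\le3gq$, condition (c) makes $q$ as large as we wish when $c$ is large. In particular, (b) allows $n=N-1$, and the hypotheses of Lemmas \ref{lA} and \ref{lDL} hold. (A maximal curve has $g\le q$ because $N_2\ge0$.)

We will also use
\begin{equation}\label{lam}
\ln q\le\frac{4\lambda}{c},\qquad\frac{N+2g\sqrt q}{q}\le\frac{32\lambda}{c}.
\end{equation}
If $\nu=N$, this follows from (c) and $N+2g\sqrt q\le5gq$. If $\nu=q$, let $\rho=\min(g,\sqrt q)$. Then $N\le4qg/\rho$, so $\lambda\ge c\rho\ln q/4$. Also $g\le\rho^2$, so $(N+2g\sqrt q)/q\le2N/q\le8\rho$. This proves (\ref{lam}).

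\begin{lemma}\label{leps}
Under (a)--(c), $\varepsilon\le e^{-\lambda/200}$.
\end{lemma}
Proof. We have $\Delta(\chi)\ge N-|\sigma_1(\chi)|-2(N-n)$. If $\chi\ne1$ is not exceptional, then
\begin{equation}\label{gap}
\Delta(\chi)\ge N/32-\nu/64\ge n/64 .
\end{equation}
Now $\kappa-g\ge\kappa/2$, $n+1\le q^4$ and $h\le q^{2g}$. By Lemma \ref{lM} and (c), these characters contribute at most
\[q^{4+2g}e^{-\kappa/128}\le\tfrac12e^{-\kappa/200}\]
to $\varepsilon$. If $\nu=N$, there are no others, by Lemma \ref{lDL}. If $\nu=q$, there are at most $q$ others by Lemma \ref{lmax}, and each has $\Delta(\chi)\ge q/2$. By Lemma \ref{lM} and (\ref{lam}), they contribute at most $q^5e^{-\lambda/4}\le\frac12e^{-\lambda/200}$.\eop

\begin{theorem}\label{t1}
Assume (a)--(c). Then $C=C(D,G)$ and $C^\perp$ are proper for error detection. Moreover, with $\overline P$ given by (\ref{pbar}),
\[|\Pue(C,p)-\overline P(p)|\le e^{-\lambda/400}\,\overline P(p)\]
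for all $p\in[0,(q-1)/q]$.
\end{theorem}
Proof. All the curves in (a) have $L_i\ge0$. If $X$ is maximal, Lemma \ref{leps} and (\ref{lam}) give $q\varepsilon\le e^{-\lambda/400}$. Otherwise $\lambda=\kappa$, and Lemma \ref{leps} and (c) give $q^{2g}\varepsilon\le e^{-\lambda/400}$. In both cases Lemma \ref{lP} applies to $C$. The dual code has the same $D$ and the same $\kappa$, so it is proper as well.\eop

\begin{theorem}\label{t2}
Assume (a)--(c). Then $C(D,G)$ has minimum distance exactly $d=n-\deg G$. With $\overline A_w$ given by (\ref{abar}),
\[|A_w-\overline A_w|\le e^{-\lambda/400}\,\overline A_w\qquad(d\le w\le n).\]
In particular, $A_d$ equals $(q-1)\binom nd/h$ up to this relative error.
\end{theorem}
Proof. By Lemmas \ref{lA} and \ref{leps} and by (\ref{lam}), the relative error is at most $\exp(-\lambda/200+60\lambda/c)\le e^{-\lambda/400}$. Hence $A_{n-a}>0$. No non-zero codeword has more than $a$ zeros.\eop

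Remark 4. The curves in (a) have $N\ge g\sqrt q$ for large $q$, so (c) excludes only rates within $O(\ln q/\sqrt q)$ of $0$ or $1$. For a Deligne--Lusztig curve and a fixed rate, the relative errors are exponentially small in $n$. Taking $G$ to be a multiple of one rational point, and $D$ the set of all the others, gives proper codes of lengths $q^{3/2}$, $q^2$ and $q^3$ without any search or random choice.

Remark 5. For one-point Hermitian codes the minimum distance was found in \cite{yk}, and exact numbers of words of small weight are known for some of these codes \cite{mps}. Theorem \ref{t2} is asymptotic, but in the range (c) it covers all weights and all divisors.
\bigskip

Shorter lengths can be reached by puncturing at random.

\begin{corollary}
Let $X$ be a Deligne--Lusztig curve and $n\le N$. For all but a fraction $e^{-n/40000}$ of the sets $D$ of $n$ rational points, the conclusions of Theorems \ref{t1} and \ref{t2} hold with $\lambda=\kappa$ for every $G$ satisfying (c). In particular, a proper $[n,k]$ code over $GF(q)$ exists whenever $n\le N$ and $k(n-k)/n\ge cg\ln q$.
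\end{corollary}
Proof. We may assume $n\ge cg\ln q$. Condition (b) was used only to obtain $\Delta(\chi)\ge n/64$ in (\ref{gap}).

Fix $\chi\ne1$ and choose $D$ at random. By Lemma \ref{lDL}, the mean of $\sum_i\chi(P_i)$ has absolute value below $31n/32$. By Hoeffding's inequality for sampling without replacement \cite{ho}, the real and the imaginary part each deviate from their means by more than $n/100$ with probability at most $2e^{-n/20000}$. If neither does, then $\Delta(\chi)\ge n/64$. Summed over $\chi$, the probability of failure is at most $4q^{2g}e^{-n/20000}\le e^{-n/40000}$.

For the last statement, take any $G$ of degree $k+g-1$ with support outside $D$.\eop

\section{Hermitian codes}
Let $X$ be the curve $y^r+y=x^{r+1}$ over $GF(q)$, $q=r^2$, and let $D$ consist of its $n=r^3$ affine points. Here the constant can be made small.

\begin{theorem}\label{t3}
If $k(n-k)/n\ge4g\ln q$, then $C(D,G)$ and its dual are proper.
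\end{theorem}
Proof. Since $\kappa\le n/4$, the hypothesis implies $r+2\ge r^2/(r-1)\ge16\ln r$, and hence $r>64$. By Lemma \ref{lDL}, every $\chi\ne1$ has
\[\Delta(\chi)\ge n-1-(n+1)/\sqrt2\ge0.29\,n .\]
Further, $\ln h=2g\ln(r+1)\le g\ln q+r$. Lemma \ref{lM} now gives
\begin{eqnarray*}
\ln(q\varepsilon)&\le&6\ln r+g\ln q+r-0.29(4g\ln q-g)\\
&\le&6\ln r+r-g\ <\ 0,
\end{eqnarray*}
where we used $0.16\ln q>1.29$. Apply Lemma \ref{lP} to the code and to its dual.\eop

\begin{example}
By Theorem \ref{t3}, all Hermitian codes with the following parameters are proper.
\[\begin{array}{cc|c}
q&n&\mbox{rate}\\ \hline
2^{14}&2^{21}&0.19\le k/n\le0.81\\
2^{16}&2^{24}&0.10\le k/n\le0.90\\
2^{20}&2^{30}&0.03\le k/n\le0.97
\end{array}\]
\end{example}

Some restriction on $k$ is necessary. We show this by the method of \cite{gk}, for the one-point codes $C(D,aP_\infty)$, where $P_\infty$ is the point at infinity.

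\begin{theorem}\label{t4}
Let $0<\delta<1$. For all sufficiently large $r$, every one-point Hermitian code with
\[7\le\min(k,n-k)\le(1-\delta)g\]
is bad.
\end{theorem}
Proof. The dual of a one-point Hermitian code is again such a code \cite[Sec.~8.3]{st}, and a code is bad exactly when its dual is \cite[Lemma~1]{gk}. So we may assume $7\le k\le(1-\delta)g$.

The space $\mathcal L(aP_\infty)$ has as a basis the monomials $x^iy^l$ with $l<r$ and $ir+l(r+1)\le a$. Let $j=\lfloor a/r\rfloor$. All these monomials have $i+l\le j$. Hence $k\le(j+1)(j+2)/2$, and so $j\ge3$. With $j'=\min(j,r)$, the monomials with $i+l<j'$ give independent codewords, so $k\ge j'(j'+1)/2$. It follows that $j\le\sqrt{1-\delta}\,r$.

A product of $j$ distinct factors $x-\xi$, $\xi\in GF(q)$, gives a codeword with exactly $s=jr$ zeros. Take $p=1-s/n=1-j/q$ and keep only this codeword in (\ref{pue}). Since $(n-s)\ln(1-s/n)\ge-s$, we get
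\[\ln\bigl(q^n\Pue(C,p)\bigr)\ge jr(\ln j-1).\]
Also $k\ln q\le j(j+4)\ln r$. Therefore the code is bad if
\[r(\ln j-1)-(j+4)\ln r\ge0 .\]
The left side is concave in $j$. For large $r$ it is positive at $j=3$ and at $j=\sqrt{1-\delta}\,r$, and hence in between.\eop

Remark 6. Theorems \ref{t3} and \ref{t4} do not decide the Hermitian codes for which $\min(k,n-k)$ lies between about $g$ and about $4g\ln q$.

\end{document}
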